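\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ms}{\mathsf}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\osc}{osc}

\title{On global Maximum-a-Posteriori estimation with inexact\\ Plug \& Play priors and stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug \& Play (PnP) methods access an image prior through a learnt denoiser, which is only within some distance $M$ of the optimal one and is usually not a gradient map. For PnP stochastic gradient descent (PnP-SGD), Laumont et al.\ proved that trajectories which stay in a compact set end up within $O(M^r)$ of the stationary points of the posterior. Both $r\in(0,1)$ and the constant depend on the unknown prior. This paper shows that the same algorithm, with a small step-size and an exponentially long burn-in, solves the global maximum-a-posteriori (MAP) problem. With probability exponentially close to one, the iterates are bounded and their log-posterior remains within $O(M\log^\kappa(1/M))$ of its global maximum. Here $\kappa$ depends only on the dimension, the constants are uniform over any tight family of priors, and no log-concavity is assumed. For linear Gaussian problems we obtain the same order for the distance to the MAP estimator, on average over the observation. This holds for the last iterate if the operator is injective, and for the averaged iterate in the observed directions otherwise. In the worst case, no algorithm can improve these bounds by more than the logarithmic factor.
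\end{abstract}

\section{Introduction}

In an imaging inverse problem one observes a degraded version $y\in\R^m$ of an image $x\in\R^d$, and the data alone do not determine $x$ in a stable way. The Bayesian approach combines a likelihood $p(y|x)=e^{-F(x,y)}$ with a prior probability measure $p$. The standard example is a linear operator $A$ with Gaussian noise, for which, up to a constant,
\begin{equation}\label{eq:gauss}
F(x,y)=\|Ax-y\|^2/(2\sigma^2).
\end{equation}
Fix a smoothing level $\eps>0$ and a regularisation weight $\alpha>0$. Let $p_\eps$ be the density of $p*\mathcal N(0,\eps\,\mathrm{Id})$, and set
\begin{equation}\label{eq:f}
f(x)=F(x,y)-\alpha\log p_\eps(x),\qquad \bar f=f-\min f .
\end{equation}
For $\alpha=1$, $f$ is the negative log-posterior $-\log p_\eps(x|y)$ up to a constant. Other values of $\alpha$ temper the prior. The MAP estimators form the set $\ms S^\star=\{\bar f=0\}$, which can be much smaller than the set $\ms S=\{\nabla f=0\}$ of stationary points.

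\paragraph{Plug \& Play computation of the MAP solution.}
PnP methods \cite{venk,red} replace the prior by a denoiser. The link with \eqref{eq:f} is Tweedie's identity \cite{efron}: the minimum mean square error (MMSE) denoiser at noise variance $\eps$ is $D^\star_\eps=\mathrm{Id}+\eps\nabla\log p_\eps$. Given an approximation $D_\eps$ of $D_\eps^\star$, the PnP-SGD algorithm of Laumont, De Bortoli, Almansa, Delon, Durmus and Pereyra \cite{source} is
\begin{equation}\label{eq:sgd}
X_{k+1}=X_k+\delta_k\big(b(X_k)+Z_{k+1}\big),\qquad b(x)=-\nabla F(x,y)+\alpha(D_\eps(x)-x)/\eps ,
\end{equation}
where the $Z_k$ are independent standard Gaussian vectors and the positive step-sizes satisfy
\begin{equation}\label{eq:steps}
\textstyle\sum_k\delta_k=+\infty,\qquad\sum_k\delta_k^2<+\infty .
\end{equation}
Note that $b=-\nabla f+\alpha(D_\eps-D_\eps^\star)/\eps$.

Write $\B_R$ for the closed ball of radius $R$ centred at $0$. The main result of \cite{source}, Proposition~3 there, assumes that $F(\cdot,y)$ is analytic and bounded below, that $\nabla F(\cdot,y)$ and $D_\eps$ are Lipschitz, and that $\|D_\eps-D^\star_\eps\|\le M$ on $\B_R$. On the event that the iterates eventually stay in a compact set $\ms K\subset\B_R$, it gives
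\begin{equation}\label{eq:old}
\limsup_{k\to\infty}\dist(X_k,\ms S\cap\ms K)\le CM^r
\end{equation}
for some $C$ and $r\in(0,1)$. This leaves three questions. The probability of the event is not estimated. The set $\ms S$ may contain saddle points and poor local modes. Finally, $C$ and $r$ depend on the unknown prior, and $r$ can be arbitrarily small (see Section~\ref{sec:lower}).

\paragraph{Contributions.}
We address the three questions without changing \eqref{eq:sgd}. As in \cite[Algorithm 1]{source}, the step-size equals $\delta$ during a burn-in of $n$ iterations and then decays.
\begin{itemize}
\item Our main result, Proposition~\ref{prop:main}, shows that for small $M$ and $\delta$, and a suitable $n$, with probability at least $1-e^{-\alpha M/(\eps\delta)}$,
\[
\sup_k\|X_k\|\le R\qquad\text{and}\qquad\sup_{k\ge n}f(X_k)\le\min f+CM\log^\kappa(1/M).
\]
The same constants serve for all priors in a tight family, for instance all priors on $[0,1]^d$. Neither Lipschitz assumption is needed. For a fixed prior, \eqref{eq:old} follows with $\ms S^\star$ in place of $\ms S\cap\ms K$ (Corollary~\ref{cor:fixed}).
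\item For the likelihood \eqref{eq:gauss}, the distance to the global MAP estimator is also of order $M$ up to logarithms, on average over $y$ and uniformly over the prior (Proposition~\ref{prop:linear}). If $A$ is not injective, this concerns the observed directions and averaged iterates.
\item If $A$ is injective, then for arbitrary step-sizes \eqref{eq:steps} the distance to $\ms S$ obeys \eqref{eq:old} with $r=1$ on average over $y$ (Proposition~\ref{prop:any}).
\item An error of order $M$ is unavoidable for any algorithm (Proposition~\ref{prop:lower}).
\end{itemize}
These results concern accuracy and not speed. The burn-in is exponential in $1/\delta$, our threshold on $\delta$ is not explicit, and we do not track the dependence of the constants on $d$ and $\eps$.

Section~\ref{sec:survey} reviews earlier work. Section~\ref{sec:main} contains the analysis and the convergence results, and Section~\ref{sec:lower} examines their sharpness.

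\section{A survey of convergence guarantees}\label{sec:survey}

\subsection{Convergence to stationary points}

The bound \eqref{eq:old} is deduced from a theorem of Tadi\'c and Doucet \cite[Theorem 2.1]{td}. For an analytic objective and a gradient bias $\eta$, they show that bounded trajectories approach the stationary set within $O(\eta^r)$, and that the objective approaches the set of critical values within $O(\eta)$. Their constants involve the \L ojasiewicz constants of the objective, and the critical value reached is not identified. Bolte, Le, Moulines and Pauwels \cite{blmp} treat nonsmooth semialgebraic objectives and express $r$ through \L ojasiewicz and subregularity exponents.

In the PnP literature, stationarity has since been obtained for gradient-step denoisers \cite{gs}, for stochastic denoising regularisation \cite{snore}, for mismatched MMSE denoisers up to an error term \cite{xlt}, and for annealed noise levels \cite{hurault}. The last paper names the effect of approximation errors and the selection among stationary points as open issues.

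\subsection{Global guarantees}

\paragraph{Log-concave priors.} Pesme et al.\ \cite{pesme} compute the proximal operator of a log-concave prior from exact MMSE denoisers at decreasing noise levels. Lagier et al.\ \cite{gamma} extend their scheme to inverse problems. Here the prior is arbitrary, and one inexact denoiser is available.

\paragraph{Small-noise dynamics.} It is classical that slowly vanishing noise selects global minimisers \cite{fw,kushner,hajek}. Azizian et al.\ \cite{azizian} describe the invariant law of unbiased constant-step SGD by large deviations. Bouchet et al.\ \cite{bgn} compute perturbative expansions of the quasi-potential. Langevin methods for global optimisation are analysed in \cite{rrt,naldi}, with inexact gradients in the latter, and Renaud et al.\ \cite{renaud} bound the effect of a mismatched denoiser on PnP Langevin sampling.

A comparison with the exact dynamics through a mixing constant does not suit our purpose. For multimodal targets that constant is exponential in the inverse temperature, and we let the temperature vanish while $M$ stays fixed. We know of no earlier bound on the global optimality gap of PnP-SGD that is nearly linear in a non-conservative error and uniform over the prior.

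\paragraph{Origin of the tools.} The change of measure and the induction over sublevel sets in Proposition~\ref{prop:inv} follow the ideas of \cite{fw,hajek}. The error is measured by the length of the talweg, the curve of smallest gradient on each level set, which D'Acunto and Kurdyka \cite{dk} used to bound gradient trajectories. Replacing a smooth function by polynomials to control its near-critical values is Yomdin's method \cite{yomdin}. Lemma~\ref{lem:asym} adapts arguments of \cite{td,blmp}.

\section{Global PnP maximum-a-posteriori estimation: analysis and computation}\label{sec:main}

\subsection{Analysis of the posterior and of the constant-step dynamics}

We fix a tight family $\mathcal P$ of priors on $\R^d$ and a set $\ms Y\subset\R^m$ of observations. Let $\mathcal F$ be the family of potentials \eqref{eq:f} with $p\in\mathcal P$ and $y\in\ms Y$.

\begin{assumption}\label{H1}
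$F$ is bounded below on $\R^d\times\ms Y$. For every $R$, the functions $F(\cdot,y)$, $y\in\ms Y$, have uniformly bounded holomorphic extensions to a common complex neighbourhood of $[-R,R]^d$.
\end{assumption}

If $\ms Y=\{y\}$, H\ref{H1} says only that $F(\cdot,y)$ is real-analytic and bounded below. Since a single prior is tight, every model of \cite[Proposition 3]{source} is covered. For \eqref{eq:gauss}, H\ref{H1} holds for every bounded $\ms Y$.

\begin{lemma}\label{lem:approx}
Assume H\ref{H1}. Then $\bar f(x)\to+\infty$ as $\|x\|\to\infty$, uniformly over $f\in\mathcal F$. Each $f$ is real-analytic, and $\mathcal F$ is bounded in $C^2(\B_R)$ for every $R$. Moreover, there is $C_R$ such that for all $f\in\mathcal F$ and $\eta\in(0,1/2]$, some polynomial $P$ of degree at most $C_R\log(1/\eta)$ satisfies $|P-f|\le\eta$ and $\|\nabla P-\nabla f\|\le\eta$ on $\B_R$.
\end{lemma}

\begin{proof}
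Choose $a$ with $p(\B_a)\ge1/2$ for all $p\in\mathcal P$. Then
\[
\tfrac12e^{-(\|x\|+a)^2/(2\eps)}\le(2\pi\eps)^{d/2}p_\eps(x)\le p\big(\R^d\setminus\B_{\|x\|/2}\big)+e^{-\|x\|^2/(8\eps)} .
\]
Hence $\min f$ is uniformly bounded, and tightness gives uniform coercivity.

The function $p_\eps$ is entire, with $|p_\eps(x+\mathrm iv)|\le(2\pi\eps)^{-d/2}e^{\|v\|^2/(2\eps)}$. By Cauchy's estimates it is Lipschitz on $\{\|v\|\le1\}$, uniformly in $p$. So $\operatorname{Re}p_\eps$ is bounded below by a positive constant on a complex neighbourhood of $[-R,R]^d$, both independent of $p$. It follows that all $f\in\mathcal F$ are holomorphic and uniformly bounded on a fixed product of Bernstein ellipses around this cube, of parameter $\varrho>1$. This gives the $C^2$ bound.

By Cauchy's formula, the tensor Chebyshev coefficient of $f$ with multi-index $j$ is $O(\varrho^{-|j|})$. The Chebyshev polynomials satisfy $|T_i|\le1$ and $|T_i'|\le i^2$ on $[-1,1]$. Truncating at total degree $\ell$ therefore leaves an error $O(\varrho^{-\ell/2})$ in $C^1(\B_R)$.
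\end{proof}

Polynomials are useful because their geometry is controlled by their degree, whatever their coefficients.

\begin{lemma}\label{lem:sa}
Let $(\ms Q_t)_{t\in\R}$ be compact subsets of $\B_R$. Suppose that the relation $x\in\ms Q_t$ is given by a first-order formula over the reals with at most $L$ variables, quantifiers and polynomial inequalities, of degree at most $\ell$, where $\ell\ge2$. For $t\in I=\{t:\ms Q_t\ne\emptyset\}$, let $x(t)$ be the lexicographically smallest point of $\ms Q_t$. Then, up to finitely many points, $I$ is a union of at most $\ell^{\kappa_0}$ disjoint open intervals, on each of which $x$ is $C^1$ and has length at most $2dR$. The exponent $\kappa_0$ depends only on $L$.
\end{lemma}

\begin{proof}
Call $t$ regular if, near $t$, the map $x$ is defined and $C^1$, and each coordinate of $x'$ has a constant sign in $\{-,0,+\}$. Since $x$ is semialgebraic, all but finitely many points of $I$ are regular \cite[Chapters 3 and 7]{vdd}. Regularity is expressed by a formula of size bounded in terms of $L$ and of degree $O(\ell)$. By effective quantifier elimination \cite[Theorem 14.16]{bpr}, such a formula is equivalent to a quantifier-free one with $\ell^{O(1)}$ polynomials of degree $\ell^{O(1)}$. So the open set of regular points has at most $\ell^{\kappa_0}$ components. On each of them, every coordinate of $x$ is monotone with values in $[-R,R]$.
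\end{proof}

In our applications $L$ depends only on $d$, and so does $\kappa_0$.

We turn to the Markov chain $x\mapsto x+\delta(b(x)+Z)$ with a constant step $\delta\le1$ and a bounded Borel drift $b$. We consider it on a flat torus $\T$, identifying functions on $\T$ with periodic functions on $\R^d$. Its $j$-step transition density is denoted by $q_j$. Since $q_1$ is bounded below, the chain has a unique invariant probability. We write $\pi_{\delta,b}$ for this probability and for its positive continuous density. Throughout, $\beta=2/\delta$.

\begin{lemma}\label{lem:minor}
Suppose that $\|b\|\le B$ within distance $1$ of the segment $[x,z]$, and let $j\ge\max(1,\|z-x\|/\delta)$. Then $q_j(x,z)\ge\delta^{-d}e^{-C_Bj}$, where $C_B>0$ depends only on $B$ and $d$.
\end{lemma}

\begin{proof}
Lift the chain to $\R^d$ and restrict its $i$-th position, $0<i<j$, to the ball $\B(x+i(z-x)/j,\delta)$. Consecutive positions are at most $3\delta$ apart, so each of the $j$ transition densities is at least $(2\pi\delta^2)^{-d/2}e^{-(3+B)^2/2}$. Integrate over the $j-1$ balls.
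\end{proof}

The next proposition is the core of the paper. It shows that an arbitrary error in the drift changes the exponential rate of the invariant law by an amount linear in the error.

\begin{proposition}\label{prop:inv}
Let $V\in C^\infty(\T)$ have finitely many critical points and $\min V=0$. Let $g(t)=\min_{\{V=t\}}\|\nabla V\|$, and let $\nu(t)$ be the number of connected components of $\{V<t\}$. Given a continuous $\zeta:\R_+\to\R_+$, let $\mathcal B$ be the set of Borel drifts with $\|b+\nabla V\|\le\zeta\circ V$. Then
\[
\limsup_{\delta\to0}\ \sup_{b\in\mathcal B}\ \sup_{x\in\T}\Big|\frac\delta2\log\pi_{\delta,b}(x)+V(x)\Big|\le4\int_0^{\max V}\frac{\nu(t)\zeta(t)}{g(t)}\,\mathrm dt .
\]
\end{proposition}

\begin{proof}
Take any sequence of pairs $(\delta,b)$ with $\delta\to0$ and $b\in\mathcal B$, and write $\pi=\pi_{\delta,b}$. It suffices to prove the bound along a subsequence.

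\emph{Step 1: a limiting rate function.} Let $\mu(x)=\pi(\B(x,\delta))$. Invariance and Lemma~\ref{lem:minor}, with $j=\lceil\|z-x\|/\delta\rceil+2$, give
\begin{equation}\label{eq:harnack}
\pi(z')\ge\delta^{-d}e^{-C(1+\|z-x\|/\delta)}\mu(x)\qquad\text{for }z'\in\B(z,\delta).
\end{equation}
Integrating in $z'$ yields $|\log\mu(x)-\log\mu(z)|\le C'(1+\|z-x\|/\delta)$. Since $\max\mu\ge c\delta^d$, we have $\mu\ge e^{-C''/\delta}$. By the Arzel\`a--Ascoli argument, $-\beta^{-1}\log\mu$ converges uniformly along a subsequence to a Lipschitz function $w$.

The same holds for $-\beta^{-1}\log\pi$. Indeed, \eqref{eq:harnack} gives $\pi(z)\ge c\mu(z)$. Conversely, write $\pi(z)=\int q_1(x,z)\pi(\mathrm dx)$. The points outside $\B(z,\delta^{1/4})$ contribute at most $e^{-c\delta^{-3/2}}\le\mu(z)$. That ball is covered by $O(\delta^{-d})$ balls of radius $\delta$, each of mass at most $e^{O(\delta^{-3/4})}\mu(z)$, and $q_1=O(\delta^{-d})$. Thus $\pi(z)\le e^{o(\beta)}\mu(z)$.

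Since $\pi$ has mass one, $\min w=0$. So $u=w-V$ takes both a nonpositive and a nonnegative value. It remains to bound its oscillation $\osc_\T u=\max u-\min u$.

\emph{Step 2: the slope of $w$.} Let $x\ne z$ and $B>0$, and suppose that $\|\nabla V\|+\zeta\circ V\le B$ within distance $2r$ of $[x,z]$. Put $j=\lceil\|z-x\|/(B\delta)\rceil$ and $v=(z-x)/(j\delta)$, so that $\|v\|\le B$. Starting from $x'\in\B(x,r)$, let $\PP$ and $\mathbb Q$ be the laws of the first $j$ steps of the lifted chain, with drift $b$ and with constant drift $v$ respectively. Let $\ms G$ be the event that $\|X_k-x'-k\delta v\|\le r$ for all $k\le j$.

The total noise variance is $O(\delta)$, so $\mathbb Q(\ms G)\to1$ by Kolmogorov's inequality. Therefore, uniformly in $x'$,
\[
\mathrm{KL}(\mathbb Q|\PP)=\tfrac12\sum_{k<j}\E_{\mathbb Q}\|v-b(X_k)\|^2\le j\,(2B^2+o(1))=\beta\,(B\|z-x\|+o(1)).
\]
The entropy inequality $\mathrm{KL}(\mathbb Q|\PP)\ge\mathbb Q(\ms G)\log(1/\PP(\ms G))-\log2$ and invariance give
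\[
\pi(\B(z,2r))\ge e^{-\beta(B\|z-x\|+o(1))}\,\pi(\B(x,r)).
\]
Letting $\delta\to0$ and then $r\to0$, we get $w(z)\le w(x)+B\|z-x\|$. So the local Lipschitz constant of $w$ is at most $\|\nabla V\|+\zeta\circ V$. Consider the flow $\dot x=\nabla V/\|\nabla V\|^2$ between two critical levels, parametrised so that $V(x(t))=t$. Along it, for almost every $t$,
\begin{equation}\label{eq:slope}
-2-\frac{\zeta(t)}{g(t)}\le\frac{\mathrm d}{\mathrm dt}u(x(t))\le\frac{\zeta(t)}{g(t)} .
\end{equation}

\emph{Step 3: balance across a level set.} Let $c<c'$ be consecutive critical values and let $\ms U$ be a component of $\{V<c'\}$. Then $V=c'$ on $\partial\ms U\neq\emptyset$, and the minimum of $V$ on $\ms U$ is a critical value, hence at most $c$. For $t\in(c,c')$ the sets $\ms U_t=\ms U\cap\{V=t\}$ are therefore nonempty and compact, and the flow maps them onto one another. The functions $g$, $u_-(t)=\min_{\ms U_t}u$ and $u_+(t)=\max_{\ms U_t}u$ are continuous on $(c,c')$. We claim that for $c<a<t<c'$,
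\begin{equation}\label{eq:band}
u_+(t)\le u_+(a)+\int_a^t\frac\zeta g,\qquad u_-(t)\ge u_-(a)-3\int_a^t\frac\zeta g .
\end{equation}
The first inequality follows from \eqref{eq:slope}. For the second, it suffices to show that the lower right Dini derivative of $u_-$ at each $a$ is at least $-3\zeta(a)/g(a)$. If $g(a)\le\zeta(a)$, this also follows from \eqref{eq:slope}.

If $g(a)>\zeta(a)$, take $0<\lambda<1-\zeta(a)/g(a)$, and $a'\in(a,c')$ such that $\lambda<1-\zeta/g$ on $[a,a']$. By Taylor's formula there is $c_1>0$ such that, for small $\delta$ and $V(x)\in[a,a']$,
\[
\E_x\,e^{\beta\lambda(V(X_1)-V(x))}\le e^{2\lambda\langle\nabla V(x),b(x)\rangle+2\lambda^2\|\nabla V(x)\|^2}+o(1)\le1-c_1 ,
\]
because the exponent is at most $-2\lambda\|\nabla V\|\big((1-\lambda)\|\nabla V\|-\zeta\circ V\big)<0$.

Let $\Phi=e^{\beta\lambda\psi}$, where $\psi=\min(\max(V,a),a')$ on $\ms U$ and $\psi=a'$ elsewhere. Fix a small $r>0$. From a point of the compact set $\ms U\cap\{V\le a'\}$, one step leaves $\ms U$ or changes $V$ by more than $r$ with probability $e^{-\Omega(1/\delta^2)}$, while $\Phi\le e^{O(1/\delta)}$. Up to an additive error $e^{-\Omega(1/\delta^2)}$, we thus have
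\[
\E_x\Phi(X_1)-\Phi(x)\le
\begin{cases}
-c_1e^{\beta\lambda V(x)}&\text{if }x\in\ms U,\ a+r\le V(x)<a',\\
e^{\beta\lambda(a+2r)}&\text{if }x\in\ms U,\ |V(x)-a|<r,\\
0&\text{otherwise.}
\end{cases}
\]
In the last case, either $\Phi(x)=\max\Phi$, or $x\in\ms U$ and $V(x)\le a-r$, so that $\Phi$ is constant near $x$.

The left-hand side has zero integral against $\pi$. Comparing exponential rates, for $z\in\ms U$ with $a+r<V(z)<a'$ we find
\[
\lambda V(z)-w(z)\le\lambda(a+2r)-\inf_{\ms U\cap\{|V-a|<r\}}w .
\]
Letting $r\to0$ gives $u_-(t)\ge u_-(a)-(1-\lambda)(t-a)$ for $t\in(a,a')$. As $\lambda$ was arbitrary, the Dini derivative is at least $-\zeta(a)/g(a)$. This proves \eqref{eq:band}.

\emph{Step 4: induction over the critical values.} Let $J(c)$ be the sum of the oscillations of $u$ over the components of $\{V\le c\}$. Then $J(0)=0$.

Keep the notation of Step 3. For $t\in(c,c')$, the flow retracts $\ms U$ onto $\ms U\cap\{V\le t\}$, so this compact set is connected. The decreasing intersection $\ms U\cap\{V\le c\}$ is then connected as well. Hence these intersections are exactly the components of $\{V\le c\}$, and there are $\nu(t)$ of them for every $t\in(c,c')$. This number is finite because each $\ms U$ contains a critical point. Letting $a\downarrow c$ in \eqref{eq:band},
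\[
\osc_{\overline{\ms U}}u\le\osc_{\ms U\cap\{V\le c\}}u+4\int_c^{c'}\frac\zeta g .
\]
The set $\{V\le c'\}$ is the union of the sets $\overline{\ms U}$ and of finitely many critical points. The image under $u$ of one of its components is an interval, covered up to finitely many points by the intervals $u(\overline{\ms U})$ with $\overline{\ms U}$ in that component. Therefore
\[
J(c')\le\sum_{\ms U}\osc_{\overline{\ms U}}u\le J(c)+4\int_c^{c'}\frac{\nu\zeta}g .
\]
Summing over consecutive critical values concludes the proof, since $J(\max V)=\osc_\T u$.
\end{proof}

\subsection{PnP-SGD and global convergence}

Our only assumption on the denoiser is the following one, with parameters $R$ and $M$. Nothing is required outside $\B_R$.

\begin{assumption}[$R,M$]\label{H2}
$D_\eps:\R^d\to\R^d$ is Borel, and $\|D_\eps-D^\star_\eps\|\le M$ on $\B_R$.
\end{assumption}

We always write $\eta=\alpha M/\eps$, so that $\|b+\nabla f\|\le\eta$ on $\B_R$. Fix $R_0>0$ and a sequence $(\gamma_j)$ in $(0,1]$ with $\sum\gamma_j=+\infty$ and $\sum\gamma_j^2<+\infty$. We run \eqref{eq:sgd} from a deterministic $X_0$ with
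\begin{equation}\label{eq:schedule}
X_0\in\B_{R_0},\qquad\delta_k=\delta\ \ (k<n),\qquad\delta_{n+j}=\delta\gamma_j\ \ (j\ge0),\qquad e^{h/\delta}\le n\le e^{2h/\delta}.
\end{equation}
These step-sizes satisfy \eqref{eq:steps}. The decay used in \cite{source} is $\gamma_j=\max(1,j)^{-0.8}$.

\begin{proposition}\label{prop:main}
Assume H\ref{H1}. There exist $\kappa$, depending only on $d$, and $h_0>0$ such that for every $h\ge h_0$ there are $R,C,M_0>0$ with the following property. For every $M\in(0,M_0]$ there is $\bar\delta>0$ such that, for all $p\in\mathcal P$, all $y\in\ms Y$, every denoiser satisfying H\ref{H2}$(R,M)$ and every choice \eqref{eq:schedule} with $\delta\le\bar\delta$, the event
\[
\ms E=\Big\{\sup_{k\ge0}\|X_k\|\le R\ \text{ and }\ \sup_{k\ge n}f(X_k)\le\min_{\R^d}f+CM\log^\kappa(1/M)\Big\}
\]
has probability at least $1-e^{-\alpha M/(\eps\delta)}$. Moreover $\ms S^\star\subset\B_R$.
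\end{proposition}

\begin{proof}
\emph{Step 1: constants.} Using Lemma~\ref{lem:approx}, let $a=3+\sup_{\mathcal F}\sup_{\B_{R_0+1}}\bar f$, and choose $R_1\ge R_0+1$ such that $\bar f\ge a+3$ outside $\B_{R_1}$ for all $f\in\mathcal F$. Put
\[
B=1+\sup_{\mathcal F}\sup_{\B_{R_1+1}}\|\nabla f\|,\qquad h_1=2R_1C_B+1,\qquad h_0=h_1+1 .
\]
Given $h\ge h_0$, let $H=a+h+2$. Choose $R\ge R_1+2$ such that $\bar f(x)\ge H+4$ for $\|x\|\ge R-1$ and all $f\in\mathcal F$. In particular $\ms S^\star\subset\B_R$. None of these constants depends on $M$.

\emph{Step 2: reduction to finitely many Morse functions.} Let $\eta\le1/2$. By Lemma~\ref{lem:approx}, the functions $\bar f$ form a totally bounded subset of $C^1(\B_{R+1})$. So there are finitely many polynomials, of degree at most $\ell=O(\log(1/\eta))$ with $\ell\geq2$, such that each $\bar f$ is within $\eta/4$ of one of them. Let $P$ be such a polynomial for $f$.

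By Sard's theorem, adding an arbitrarily small linear form makes all critical points of $P$ nondegenerate. By B\'ezout's theorem there are then at most $\ell^d$ of them. Adding a constant, we arrange that
\[
\min_{\B_{R+1}}P=0,\qquad|P-\bar f|\le\eta\quad\text{and}\quad\|\nabla P-\nabla f\|\le\eta\quad\text{on }\B_{R+1}.
\]
Embed $\B_{R+1}$ in the torus $\T$ of side $2R+4$. Glue $P$ to the constant $H+3$ with a smooth cut-off that equals one near $\B_R$ and is supported in the interior of $\B_{R+1}$. The degenerate critical points of the result form a compact set disjoint from $\B_R$. An arbitrarily small perturbation supported away from $\B_R$ removes the degeneracy \cite[\S2]{milnor}. We obtain a Morse function $V$ on $\T$ with
\[
V=P\ \text{ on }\B_R,\qquad V>H+2\ \text{ on }\T\setminus\B_{R-1},\qquad\min V=0 .
\]
For a given $M$ only finitely many functions $V$ occur. All the conditions ``$\delta$ small'' below can therefore be met by a single $\bar\delta$.

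For $t\le H+1$, each component of $\{V<t\}$ contains a critical point of $P$, so $\nu(t)\le\ell^d$. Apply Lemma~\ref{lem:sa} to the set $\ms Q_t$ of minimisers of $\|\nabla P\|^2$ on $\B_R\cap\{P=t\}$, enlarging $\kappa_0$ to allow for the degree $2\ell$. Differentiating $P(x(t))=t$ gives $1\le g(t)\|x'(t)\|$, whence
\begin{equation}\label{eq:talweg}
\int_0^{H+1}\frac{\mathrm dt}{g(t)}\le\Lambda:=2dR\,\ell^{\kappa_0}.
\end{equation}
Set $\Delta=8\eta\ell^d\Lambda$ and $\Gamma=\Delta+\eta+3\eta\Lambda$. With $\kappa=d+\kappa_0$, we may choose $C$ and $M_0\le 1/e$ such that, for all $M\le M_0$,
\[
\eta\le1/2,\qquad\Gamma\le1,\qquad\Gamma+\eta\le CM\log^\kappa(1/M).
\]

\emph{Step 3: the burn-in phase.} On $\T$, let $\tilde b=b$ on $\{V\le H\}$ and $\tilde b=-\nabla V$ elsewhere. Let $(\tilde X_k)$ be the constant-step chain with drift $\tilde b$, started at $X_0$ and driven by the same noise, and let $\pi$ be its invariant law. Apply Proposition~\ref{prop:inv} with a continuous $\zeta\le2\eta$ that equals $2\eta$ on $[0,H]$ and vanishes beyond $H+1$. For small $\delta$ we get $|\beta^{-1}\log\pi+V|\le\Delta+\eta/4$, and so
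\begin{equation}\label{eq:pi}
\pi\ge e^{-\beta(V+1)},\qquad\pi(V>t)\le e^{-\beta(t-\Delta-\eta/3)}\le e^{-\beta(t-1)}\quad\text{for all }t .
\end{equation}

On $\B_{R_0+1}$ we have $\pi\ge e^{-\beta(a-1)}$, and the density of $\tilde X_1$ is $O(\delta^{-d})\le e^\beta$. Outside that ball, this density is $e^{-\Omega(1/\delta^2)}\le\pi$. Thus $\mathrm{Law}(\tilde X_1)\le e^{\beta a}\pi$, and by invariance $\mathrm{Law}(\tilde X_k)\le e^{\beta a}\pi$ for all $k\ge1$. Since $V>a+2$ outside $\B_{R_1}$ and $n\le e^{\beta h}$, \eqref{eq:pi} gives
\begin{equation}\label{eq:confine}
\PP(\tilde X_k\notin\B_{R_1})\le e^{-\beta},\qquad\pi(\T\setminus\B_{R_1})\le e^{-\beta},\qquad\PP\Big(\max_{k\le n}V(\tilde X_k)>H\Big)\le e^{-\beta}.
\end{equation}

Let $j=\lceil2R_1/\delta\rceil$. We have $\|\tilde b\|\le B$ on $\B_{R_1+1}$. By Lemma~\ref{lem:minor}, for small $\delta$, the $j$-step law from any point of $\B_{R_1}$ dominates $e^{-h_1/\delta}$ times the uniform law on $\B_{R_1}$. The positive and negative parts of $\mathrm{Law}(\tilde X_k)-\pi$ have the same mass $\tau_k$, which is nonincreasing in $k$. By \eqref{eq:confine}, each gives mass at least $\tau_k-e^{-\beta}$ to $\B_{R_1}$. Cancelling their common part after $j$ steps yields
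\[
\tau_{k+j}-e^{-\beta}\le(1-e^{-h_1/\delta})(\tau_k-e^{-\beta}).
\]
As $n\ge e^{(h_1+1)/\delta}$, we get $\tau_n\le2e^{-\beta}$ for small $\delta$. By \eqref{eq:pi},
\[
\PP\big(V(\tilde X_n)>\Delta+\eta\big)\le e^{-4\eta/(3\delta)}+2e^{-\beta}.
\]

Outside an event of probability $e^{-\Omega(1/\delta^2)}$, we have $\delta\|Z_k\|\le1/2$ for all $k\le n$. A step from $\B_{R-1}$ then stays in $\B_R$. If also $\max_{k\le n}V(\tilde X_k)\le H$, induction shows that $X_k=\tilde X_k\in\B_{R-1}$ for all $k\le n$.

\emph{Step 4: the decreasing phase.} By \eqref{eq:talweg}, the compact set $\{t\in[0,H+1]:g(t)\le2\eta\}$ has measure at most $2\eta\Lambda$. So there are $\Delta+\eta<t_1<t_2<\Gamma$ with $g>2\eta$ on $[t_1,t_2]$. When $X_k\in\B_R$, Taylor's formula gives
\begin{equation}\label{eq:descent}
\begin{gathered}
V(X_{k+1})\le V(X_k)-\delta_k\|\nabla V(X_k)\|\big(\|\nabla V(X_k)\|-2\eta\big)+\xi_k,\\
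\xi_k=\delta_k\langle\nabla V(X_k),Z_{k+1}\rangle+C_V\delta_k^2(1+\|Z_{k+1}\|^2).
\end{gathered}
\end{equation}
The martingale $\sum_{k\ge n}\delta_k\langle\nabla V(X_k),Z_{k+1}\rangle$ has conditionally Gaussian increments whose total variance is $O(\delta^2)$. Also
\[
\textstyle\E\exp\big(\frac14\sum_j\gamma_j^2\|Z_{n+j+1}\|^2\big)=\prod_j(1-\gamma_j^2/2)^{-d/2}<+\infty .
\]
By the exponential maximal inequality and Markov's inequality, the following holds outside an event of probability $e^{-\Omega(1/\delta^2)}$: $\delta_k\|Z_{k+1}\|\le1/2$ for all $k\ge n$, and every sum of consecutive $\xi_k$ with $k\ge n$ is at most $(t_2-t_1)/2$.

Assume this, together with $X_n\in\B_{R-1}$ and $V(X_n)\le\Delta+\eta$. The iterates stay in $\B_{R-1}$ as long as $V(X_k)\le t_2$. Suppose that $k_2$ is the first index after $n$ with $V(X_{k_2})>t_2$, and let $k_1$ be the last index in $[n,k_2)$ with $V(X_{k_1})\le t_1$. The middle term in \eqref{eq:descent} is at most $\delta\eta^2$ for $k=k_1$ and is nonpositive for $k_1<k<k_2$. Summing gives $t_2-t_1\le\delta\eta^2+(t_2-t_1)/2$, which is false for small $\delta$. Hence $X_k\in\B_{R-1}$ and $\bar f(X_k)\le\Gamma+\eta$ for all $k\ge n$.

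The excluded events have total probability at most $e^{-4\eta/(3\delta)}+3e^{-2/\delta}+e^{-\Omega(1/\delta^2)}$, which is below $e^{-\eta/\delta}$ for small $\delta$.
\end{proof}

To pass from values to distances we use a pathwise lemma, valid for all step-sizes. Let $\ms A_R$ be the event that $X_k\in\B_R$ for all large $k$, and let $\ms N_s=\{x\in\B_R:\|\nabla f(x)\|\le s\}$.

\begin{lemma}\label{lem:asym}
Let $f$ be any $C^2$ function and $b$ any Borel drift with $\|b+\nabla f\|\le\eta$ on $\B_R$, where $\eta>0$. Assume \eqref{eq:steps}. Almost surely on $\ms A_R$:
\begin{itemize}
\item[(a)] $\limsup_{K}\sum_{k<K}\delta_k\|\nabla f(X_k)\|^2\big/\sum_{k<K}\delta_k\le\eta^2$;
\item[(b)] the open interval $(\liminf f(X_k),\limsup f(X_k))$ is contained in $f(\ms N_\eta)$;
\item[(c)] the first index $k'\ge k$ with $X_{k'}\in\ms N_{2\eta}$ is finite, and $\limsup_k\|X_k-X_{k'}\|\le3\omega/(2\eta)$, where $\omega=\Leb(f(\ms N_\eta))$.
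\end{itemize}
\end{lemma}

\begin{proof}
The series $\sum\delta_kZ_{k+1}$, $\sum\delta_k\mathbf 1_{\B_R}(X_k)\langle\nabla f(X_k),Z_{k+1}\rangle$ and $\sum\delta_k^2\|Z_{k+1}\|^2$ converge almost surely. Put $s_k=\|\nabla f(X_k)\|$. On $\ms A_R$, Taylor's formula gives, for large $k$,
\[
f(X_{k+1})\le f(X_k)-\delta_ks_k(s_k-\eta)+\xi_k,\qquad\text{with }\textstyle\sum\xi_k\text{ convergent}.
\]
Part (a) follows by summation, since $s(s-\eta)\ge(s^2-\eta^2)/2$.

If (b) failed, $f(X_k)$ would cross upwards infinitely often an interval $[t_1,t_2]$, $t_1<t_2$, disjoint from the compact set $f(\ms N_\eta)$. Summing over a late crossing, as in Step 4 above, gives $t_2-t_1\le o(1)$, a contradiction.

In (c), $k'$ is finite by (a). For large $k$ and $k\le i<k'$ we have $s_i>2\eta$, so $s_i(s_i-\eta)\ge\eta s_i\ge\frac23\eta\|b(X_i)\|$. Therefore
\[
\|X_k-X_{k'}\|\le\sum_{k\le i<k'}\delta_i\|b(X_i)\|+o(1)\le\frac3{2\eta}\big(f(X_k)-f(X_{k'})\big)+o(1),
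\]
and (b) bounds the last difference by $\omega+o(1)$.
\end{proof}

Now fix one prior and one observation. The set $\ms S^\star$ is compact and $f$ is analytic and coercive. The \L ojasiewicz gradient inequality \cite{loj} thus provides $\theta\in[1/2,1)$ and $c,t_0>0$ such that $\|\nabla f\|\ge c\bar f^{\,\theta}$ on $\{\bar f\le t_0\}$.

\begin{corollary}\label{cor:fixed}
Assume H\ref{H1} with $\mathcal P=\{p\}$ and $\ms Y=\{y\}$, and let $h\ge h_0$. There are $R,C,M_1,\bar\delta,c_1>0$ such that, for every $M\in[0,M_1]$, every denoiser satisfying H\ref{H2}$(R,M)$ and every choice \eqref{eq:schedule} with $\delta\le\bar\delta$, with probability at least $1-e^{-c_1/\delta}$,
\[
\sup_k\|X_k\|\le R\qquad\text{and}\qquad\limsup_{k\to\infty}\dist(X_k,\ms S^\star)\le CM^{(1-\theta)/\theta}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:main} at an error level $M_1$ so small that $\sup_{k\ge n}\bar f(X_k)\le t_0$ on $\ms E$. Let $0<M\le M_1$ and $t_\star=(\eta/c)^{1/\theta}$. Almost surely on $\ms E$, Lemma~\ref{lem:asym}(a) gives $\liminf\|\nabla f(X_k)\|\le\eta$, hence $\liminf\bar f(X_k)\le t_\star$. Since $\bar f(\ms N_\eta)$ does not meet $(t_\star,t_0]$, part (b) gives $\limsup\bar f(X_k)\le t_\star$.

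Along the gradient flow started from a point $x$ with $\bar f(x)\le t_0$, the function $\bar f^{\,1-\theta}$ decreases by at least $c(1-\theta)$ per unit length, and the flow converges to $\ms S^\star$. So $\dist(x,\ms S^\star)\le\bar f(x)^{1-\theta}/(c(1-\theta))$, which gives the result. For $M=0$, apply it along a sequence of error levels tending to $0$.
\end{proof}

\subsection{Distance to the MAP estimator in linear inverse problems}

The exponent in Corollary~\ref{cor:fixed} still depends on the prior. Averaging over the observation removes this dependence. In this subsection $F$ is given by \eqref{eq:gauss} and $\ms Y=[-\rho,\rho]^m$. We indicate the dependence on $y$ by writing $f_y$, $\ms S_y$, $\ms S^\star_y$, $\ms N_s(y)$ and $\omega(y)$. For every prior, the marginal density of $y$ is at most $(2\pi\sigma^2)^{-m/2}$. The integrals below therefore also bound expectations over $y$ on the event $\{y\in\ms Y\}$.

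\begin{proposition}\label{prop:linear}
In the setting of Proposition~\ref{prop:main}, there are a constant $C'$ and an exponent $\kappa'$, the latter depending only on $d$, with the following property. For all $p\in\mathcal P$ and $M\in(0,M_0]$ there is a Borel function $\Psi:\ms Y\to[0,+\infty]$, independent of the denoiser and of the choice \eqref{eq:schedule}, such that
\[
\int_{\ms Y}\Psi(y)\,\mathrm dy\le C'M\log^{\kappa'}(1/M),
\]
and for every $y\in\ms Y$ and $\hat x\in\ms S_y^\star$, almost surely on $\ms E$:
\begin{itemize}
\item[(a)] $\limsup_K\sum_{k<K}\delta_k\|A(X_k-\hat x)\|\big/\sum_{k<K}\delta_k\le\Psi(y)$;
\item[(b)] if $A$ is injective, $\limsup_k\|X_k-\hat x\|\le\Psi(y)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $P$ approximate $f_0$ as in Lemma~\ref{lem:approx}, with degree at most $\ell=O(\log(1/\eta))$. Then $P_y(x)=P(x)-\langle y,Ax\rangle/\sigma^2$ approximates $f_y$ equally well, up to an additive constant. Put $\Gamma'=CM\log^\kappa(1/M)+2\eta$ and, for $s\ge\eta$,
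\[
\ms K_y(s)=\Big\{x\in\B_R:\ \|\nabla P_y(x)\|\le s,\ \ P_y(x)\le\min_{\B_R}P_y+\Gamma'\Big\},\qquad\Theta(y,s)=\sum_{i=1}^m\osc_{x\in\ms K_y(s)}(Ax)_i .
\]
We have $\ms S^\star_y\subset\ms K_y(\eta)$. On $\ms E$, for $k\ge n$, we also have $X_k\in\ms K_y(s)$ whenever $\|\nabla f_y(X_k)\|+\eta\le s$. In that case $\|A(X_k-\hat x)\|\le\Theta(y,s)$.

We first show that
\begin{equation}\label{eq:theta}
\int_{\ms Y}\Theta(y,s)\,\mathrm dy=O\big(\ell^{\kappa_0}(\Gamma'+s)\big).
\end{equation}
Fix $i$ and all coordinates of $y$ except $t=y_i$. By Lemma~\ref{lem:sa}, select a maximiser $x^+(t)$ and a minimiser $x^-(t)$ of $(Ax)_i$ on $\ms K_y(s)$. Up to finitely many points, $[-\rho,\rho]$ splits into at most $2\ell^{\kappa_0}$ intervals on which both curves are $C^1$ and have length at most $2dR$. The function $\phi(t)=P_y(x^+(t))-P_y(x^-(t))$ takes values in $[-\Gamma',\Gamma']$, and
\[
\sigma^{-2}\big((Ax^+)_i-(Ax^-)_i\big)=-\phi'+\langle\nabla P_y(x^+),\dot x^+\rangle-\langle\nabla P_y(x^-),\dot x^-\rangle .
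\]
The integral of the right-hand side over each interval is at most $2\Gamma'+4dRs$. Summing over the intervals and over $i$, and integrating in the other coordinates, proves \eqref{eq:theta}.

Let $s_j=(2^j+1)\eta$. If $2^{j-1}\eta<\|\nabla f_y(X_k)\|\le2^j\eta$, then $1\le4^{1-j}\|\nabla f_y(X_k)\|^2/\eta^2$. So on $\ms E$, for $k\ge n$,
\[
\|A(X_k-\hat x)\|\le\Theta(y,s_0)+\frac{\|\nabla f_y(X_k)\|^2}{\eta^2}\sum_{j\ge1}4^{1-j}\Theta(y,s_j).
\]
By Lemma~\ref{lem:asym}(a), claim (a) holds with $\Psi_1(y)=\sum_{j\ge0}4^{1-j}\Theta(y,s_j)$. By \eqref{eq:theta}, $\int_{\ms Y}\Psi_1=O(\ell^{\kappa_0}\Gamma')$.

Now let $A$ be injective, with smallest singular value $\sigma_{\min}$. By Lemma~\ref{lem:asym}(c), claim (b) holds with $\Psi_2(y)=\Theta(y,3\eta)/\sigma_{\min}+3\omega(y)/(2\eta)$. It remains to integrate $\omega$. We have $\nabla f_y=\nabla f_0-A^\top y/\sigma^2$. Since $A^\top$ is onto, there is $C_A$ such that
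\begin{equation}\label{eq:push}
\Leb\{y\in\ms Y:A^\top y/\sigma^2\in\ms G\}\le C_A\Leb(\ms G)\qquad\text{for every Borel }\ms G\subset\R^d .
\end{equation}
Cover $\B_R$ by $O(\eta^{-d})$ convex subsets of diameter at most $\eta$. If one of them meets $\ms N_\eta(y)$, then $\nabla f_y=O(\eta)$ on it, so its image under $f_y$ has length $O(\eta^2)$. This can happen only if $A^\top y/\sigma^2$ lies in a ball of radius $O(\eta)$ determined by that subset, hence for a set of $y$ of measure $O(\eta^d)$. Therefore, uniformly over $\mathcal P$,
\begin{equation}\label{eq:omega}
\int_{\ms Y}\omega(y)\,\mathrm dy=O(\eta^2).
\end{equation}
Take $\Psi=\Psi_1+\Psi_2$ if $A$ is injective and $\Psi=\Psi_1$ otherwise. These functions are Borel, because $\Theta(\cdot,s)$ is semialgebraic and $\omega$ is upper semicontinuous.
\end{proof}

The last result of this section returns to the setting of \eqref{eq:old}, with arbitrary step-sizes and the boundedness event. On average over $y$, the exponent is then exactly one, with no logarithm.

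\begin{proposition}\label{prop:any}
Let $A$ be injective, let $p$ be any prior and let $R>0$. There is $C$ such that for every $M>0$ there is a Borel function $\Psi$ with $\int_{\ms Y}\Psi\le CM$ and the following property. For every $y\in\ms Y$, every denoiser satisfying H\ref{H2}$(R,M)$, every $X_0$ and all step-sizes \eqref{eq:steps}, almost surely on $\ms A_R$,
\[
\limsup_{k\to\infty}\dist(X_k,\ms S_y)\le\Psi(y).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:approx}, $\dist(x,\ms S_y)$ is bounded on $\B_R\times\ms Y$. It is therefore enough to treat $\eta\le1$ and to bound $\min(1,\dist(X_k,\ms S_y))$.

Since $A$ is injective and $p_\eps$ is bounded, $f_0-\langle v,\cdot\rangle$ is coercive for every $v$. So $\nabla f_0$ is onto, and by Sard's theorem the analytic function $\det\nabla^2f_0$ is not identically zero. Its zero set $\Sigma$ in $\B_{R+1}$ is compact, semianalytic and of dimension less than $d$. By the uniformisation theorem \cite[Theorem 0.1]{bm}, it is an analytic image of a compact manifold of dimension less than $d$. Hence it is covered by $O(\eta^{1-d})$ balls of radius $\eta$. As $\nabla f_0$ is Lipschitz on $\B_{R+1}$, the set $\nabla f_0(\Sigma)+\B_{2\eta}$ has volume $O(\eta)$.

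Let $\ms N'(y)=\{x\in\B_{R+1}:\|\nabla f_y(x)\|\le2\eta\}$. By \eqref{eq:push}, the set $\ms Y'$ of those $y\in\ms Y$ for which $\ms N'(y)$ meets $\Sigma$ has measure $O(\eta)$. The same argument applies with $\Sigma$ replaced by a slice $\B_{R+1}\cap\{x_i=t\}$, uniformly in $t$. Let $\lambda(y)$ be the sum of the measures of the $d$ coordinate projections of $\ms N'(y)$. Fubini's theorem then gives $\int_{\ms Y}\lambda=O(\eta)$.

Take $y\notin\ms Y'$ and $x\in\ms N_{2\eta}(y)$. Solve $\dot z=-(\nabla^2f_y(z))^{-1}\nabla f_y(x)$ with $z(0)=x$, so that $\nabla f_y(z(t))=(1-t)\nabla f_y(x)$. While $t\le1$ and $z(t)\in\B_{R+1}$, the curve lies in the compact set $\ms N'(y)$, where the Hessian is invertible. It thus continues until it reaches either $\ms S_y$ or the sphere of radius $R+1$. Being connected, it has diameter at most $\lambda(y)$. Hence $\min(1,\dist(x,\ms S_y))\le\lambda(y)$.

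By Lemma~\ref{lem:asym}(c), we conclude that
\[
\limsup_k\min(1,\dist(X_k,\ms S_y))\le\mathbf 1_{\ms Y'}(y)+\lambda(y)+3\omega(y)/(2\eta).
\]
The proof of \eqref{eq:omega} is valid for any $R$ and $\eta\le1$, so the right-hand side has integral $O(\eta)$.
\end{proof}

\section{Examples and lower bounds}\label{sec:lower}

\subsection{The order $M$ is optimal}

The lower bounds use the classical two-point method. We call two priors $p_+$ and $p_-$ \emph{$M$-indistinguishable} if one Lipschitz denoiser is within $M$ of both MMSE denoisers on all of $\R^d$. We write $\bar f_\pm$ and $\ms S^\star_\pm$ for the corresponding objects.

\begin{proposition}\label{prop:lower}
Let $F$ be given by \eqref{eq:gauss} with $A\ne0$. There are $c>0$ and a family $\mathcal P$ of priors with bounded second moments such that the following holds for all small $M>0$.
\begin{itemize}
\item[(a)] $\mathcal P$ contains $M$-indistinguishable priors such that, for $y=0$, $\max(\bar f_+,\bar f_-)\ge cM$ on $\R^d$ and $\dist(\ms S^\star_+,\ms S^\star_-)\ge c$. If $A$ is not injective, they can be chosen so that this holds for every $y$.
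\item[(b)] $\mathcal P$ contains $M$-indistinguishable priors whose MAP estimators $\hat x_\pm$ are unique and satisfy $\|A(\hat x_+-\hat x_-)\|\ge cM$ for every $y$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $s=1+\eps$, and let $v$ be a unit eigenvector of $A^\top A$ with eigenvalue $\mu$.

(a) Take $\mu=0$ if $A$ is not injective. Let $p^\tau$ be the mixture of $\mathcal N(av,\mathrm{Id})$ and $\mathcal N(-av,\mathrm{Id})$ with weights proportional to $e^\tau$ and $e^{-\tau}$. With $t=\langle x,v\rangle$, its MMSE denoiser is $x/s+(\eps a/s)\tanh(at/s+\tau)v$. So for $\tau=M/a$, the denoiser of $p^0$ is within $M$ of those of $p_\pm=p^{\pm\tau}$.

If $y=0$ or $\mu=0$, the potential of $p^\tau$ is the sum of a function of $x-tv$ and of
\[
\varphi_\tau(t)=(\mu/\sigma^2+\alpha/s)\,t^2/2-\alpha\log\cosh(at/s+\tau).
\]
Fix $a$ so large that $\varphi_0''(0)<0$. Since $|\varphi_{\pm\tau}-\varphi_0|\le\alpha\tau$, there are $t_0,c_0>0$ such that $\varphi_{\pm\tau}-\min\varphi_{\pm\tau}\ge c_0$ on $[-t_0,t_0]$ for small $\tau$. For $t\ge t_0$,
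\[
\varphi_{-\tau}(t)-\varphi_{-\tau}(-t)\ge2\alpha\tau\tanh(at_0/s-\tau)\ge cM .
\]
Thus $\bar f_-\ge cM$ on $\{t\ge-t_0\}$, and by symmetry $\bar f_+\ge cM$ on $\{t\le t_0\}$. Both claims follow.

(b) Take $\mu>0$ and $p_\pm=\mathcal N(\pm Mv,\mathrm{Id})$. Their MMSE denoisers $(x\pm\eps Mv)/s$ are within $M$ of $x/s$. The potentials are strictly convex quadratics, and $\hat x_+-\hat x_-=2\alpha Mv/(\alpha+s\mu/\sigma^2)$.
\end{proof}

An algorithm that sees only $y$ and the denoiser has the same output law under $p_+$ and $p_-$, however long it runs. Under one of the two priors it must therefore make an error of order $M$ with probability at least $1/2$. So Propositions~\ref{prop:main} and~\ref{prop:linear} are optimal up to their logarithmic factors. We do not know whether these factors are necessary for PnP-SGD. Part (a) also shows that a distance bound uniform over the prior can hold neither for every $y$ nor in the directions of $\ker A$.

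\subsection{No universal exponent at a fixed observation}

Take $d=m=1$, $A=1$ and $y=0$, and define $v>0$ by $\alpha v/\eps^2=1/\sigma^2+\alpha/\eps$. Let $(z_i,w_i)_{i\le N}$ be the Gauss quadrature rule with $N$ nodes for $\mathcal N(0,v)$, and let the prior give $z_i$ a mass proportional to $w_ie^{z_i^2/(2\eps)}$. With $u=x/\eps$, up to a constant,
\[
f(x)=\alpha\Big(vu^2/2-\log\sum_iw_ie^{uz_i}\Big).
\]
The error of Gauss quadrature is a positive multiple of a value of the $2N$-th derivative of the integrand. Hence $0$ is the only minimiser of $f$, and $\bar f(x)\sim cx^{2N}$ near $0$ with $c>0$. We may thus take $\theta=1-1/(2N)$.

For $D_\eps=D^\star_\eps+M$, the drift is exactly minus the derivative of $f(x)-\eta x$. Apply Lemma~\ref{lem:asym}(a) to this function, with errors tending to zero. It shows that almost every bounded trajectory has a cluster point $x$ with $f'(x)=\eta$. On the event of Corollary~\ref{cor:fixed}, and for small $M$, this point is close to the isolated stationary point $0$, so $\dist(x,\ms S)=|x|\asymp M^{1/(2N-1)}$.

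The exponent $(1-\theta)/\theta=1/(2N-1)$ of Corollary~\ref{cor:fixed} is therefore attained. In particular, no positive $r$ makes \eqref{eq:old} valid for all priors, whereas Propositions~\ref{prop:main}, \ref{prop:linear} and~\ref{prop:any} apply to all these examples with exponent one.

\end{document}
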